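\documentclass[12pt]{article}

\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathcal{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bS}{\mathbf{S}}

\begin{document}

\title{\textbf{A short proof of the subspace formula for the Tukey depth}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{12.5cm}
\small
\textbf{Abstract}. For $n$ observations that are in general position together with the origin, the Tukey depth of the origin equals the smallest depth of a subspace spanned by $r$ observations, minus $r/n$. This is the main theorem of Liu (2014), and it yields an exact $O(n^{p-1}\log n)$ algorithm in dimension $p$. We give a short proof from the definitions. The key step is to project an optimal direction onto the nearest of its constraint hyperplanes. By the Cauchy--Schwarz inequality, exactly one observation then leaves the open halfspace. The proof needs only that any $r+1$ observations be linearly independent. The same step also gives the formula of Dyckerhoff and Mozharovskyi (2016) for arbitrary data.
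\vspace{1mm}

{\bf\itshape Key words:} Tukey depth; Orthogonal projection; Open hemisphere; Exact computation
\vspace{1mm}

{\bf Mathematics Subject Classification Codes:} 62G35; 62H05; 68U05
\end{minipage}
\end{center}

\section{Introduction}

The depth of \citet{Tuk1975} measures how central a point $z$ is among observations $X_1,\dots,X_n\in\R^p$. Writing $P_n$ for the empirical distribution and $\mathcal{S}^{p-1}$ for the unit sphere, it is
\[
    D_n(z)=\min_{u\in\mathcal{S}^{p-1}}P_n(u^\top X\le u^\top z).
\]
It is the standard example of a statistical depth function \citep{ZS2000}. To evaluate it exactly, one has to replace the sphere by a finite family of candidates.
\medskip

An equivalent task, that of finding an open hemisphere containing the most points, was solved by \citet{JP1978} through a recursion on the dimension. In statistics, \citet{RR1996} treated bivariate data, and \citet{RS1998} reached higher dimensions by projecting the data. Later, \citet{LZ2014} enumerated cones of directions, and \citet{Moz2014} showed that the normals to the hyperplanes through $z$ and $p-1$ observations are enough.
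\medskip

\citet[Proposition 1]{Liu2014} extended the last result to subspaces spanned by any number $r\le p-1$ of observations. We call this theorem the \emph{subspace formula}. Its proof there quotes the case $r=p-1$ from \citet{Moz2014} and appeals to the same argument again for projected samples. \citet{DM2016} gave a direct treatment that also covers data not in general position. A related identity for general measures is due to \citet[Corollary 2]{PLN2022}.
\medskip

The usual direct argument for a sample has three parts.\footnote{The accounts given here of \citet{JP1978} and \citet{DM2016} are from memory. No proof below depends on them.} First, an optimal direction is placed inside a cell of the arrangement of hyperplanes normal to the observations. Second, it is moved to a face of that cell of the right dimension. This takes either the face structure of polyhedral cones, or a sequence of rotations, each of which may stop at several observations at once. Third, a small perturbation leads back from a face to a cell.
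\medskip

In this paper, we keep the perturbation and replace the other two parts by one explicit vector, whose required property is the one-line inequality \eqref{key}. The proof uses no cells, faces or rotations. It needs no lemma on optimal directions, no tie-breaking, and no separate treatment of $r=p-1$.
\medskip

Section \ref{Subspace} contains the whole proof of the subspace formula. Section \ref{Degenerate} applies the same step to degenerate data. Section \ref{Comb} derives the $O(n^{p-1}\log n)$ bound, and Section \ref{Conclude} gives some closing remarks.

\section{Tukey depth for a spanned subspace}
\label{Subspace}

Put $\x_j=X_j-z$, so that the point of interest is the origin. Following \citet{Liu2014}, the depth of a proper linear subspace $\mathbf{V}$ of $\R^p$ is
\[
    D_n(\mathbf{V})=\frac1n\,\min_{u\in\mathcal{S}^{p-1}\cap\mathbf{V}^\bot}\bigl|\{j: u^\top\x_j\le0\}\bigr|.
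\]
For $I\subseteq\{1,\dots,n\}$, let $\bS_I=\operatorname{span}(\x_i: i\in I)$. Thus $\bS_\emptyset=\{0\}$ and $D_n(\bS_\emptyset)=D_n(0)$.
\medskip

As in the hemisphere problem, we count the observations on the other side of the hyperplane. Let
\[
    A(u)=\{j: u^\top\x_j>0\},\qquad h(I)=\max_{u\in\bS_I^\bot}|A(u)|.
\]
The set $A(u)$ is unchanged by positive scaling of $u$, and $A(0)=\emptyset$. Hence
\begin{equation}
\label{count}
    nD_n(\bS_I)=n-h(I)\qquad\text{whenever } |I|<p.
\end{equation}

\textbf{Proposition 1}. \textit{Let $1\le r\le\min\{n,\,p-1\}$, and suppose that any $r+1$ or fewer of $\x_1,\dots,\x_n$ are linearly independent. Then}
\[
    D_n(0)=\min_{|I|=r}D_n(\bS_I)-\frac rn.
\]

\textbf{Proof}. By \eqref{count}, the claim is that $h(\emptyset)=r+\max_{|I|=r}h(I)$. This follows from $r$ applications of the identity
\begin{equation}
\label{step}
    h(I)=1+\max_{i\notin I}h(I\cup\{i\}),\qquad |I|<r,
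\end{equation}
which we now prove. For $j\notin I$, let $\y_j$ be the orthogonal projection of $\x_j$ onto $\bS_I^\bot$, rescaled to unit length. By the independence assumption, the projections are nonzero and no two are proportional. So $\y_i^\top\y_j<1$ for $i\ne j$, by the Cauchy--Schwarz inequality. For $u\in\bS_I^\bot$, the numbers $u^\top\x_j$ and $u^\top\y_j$ have the same sign, and $A(u)$ does not meet $I$.
\medskip

($\ge$) Let $i\notin I$, and let $w$ attain $h(I\cup\{i\})$, so that $w^\top\y_i=0$. For small $\varepsilon>0$, the vector $u=w+\varepsilon\y_i\in\bS_I^\bot$ satisfies $A(u)\supseteq A(w)\cup\{i\}$. Hence $h(I)\ge1+h(I\cup\{i\})$.
\medskip

($\le$) Let $u$ attain $h(I)$, which we have just seen to be positive. Choose $i\in A(u)$ for which $t=u^\top\y_i>0$ is smallest, and put $w=u-t\y_i$. Then $w\in\bS_{I\cup\{i\}}^\bot$, and every other $j\in A(u)$ satisfies
\begin{equation}
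\label{key}
    w^\top\y_j=u^\top\y_j-t\,\y_i^\top\y_j>u^\top\y_j-t\ge0.
\end{equation}
Hence $h(I\cup\{i\})\ge|A(w)|\ge h(I)-1$. \hfill$\square$
\medskip

If $0,\x_1,\dots,\x_n$ are in general position, then any $p$ or fewer of the $\x_j$ are linearly independent. So Proposition 1 contains the theorem of \citet{Liu2014} for every $r=1,\dots,p-1$. The condition $r\le n$ only says that the minimum is over a nonempty family.
\medskip

The choice of $w$ has a simple meaning. Within $\bS_I^\bot$, inflate a ball centred at $u$ until it first touches one of the hyperplanes $\y_j^\bot$ with $j\in A(u)$. Then $w$ is a point of contact. The ball may touch several hyperplanes at once, but it touches them at different points, because a ball has only one tangent hyperplane at each boundary point. This is why ties in the choice of $i$ do no harm.

\section{An extension to degenerate data}
\label{Degenerate}

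The number $r+1$ in Proposition 1 cannot be lowered to $r$. Take as observations the coordinate vectors $e_1,\dots,e_r$ and their sum. Any $r$ of them are independent and $D_n(0)=0$, but $D_n(\bS_I)-r/n=1/(r+1)$ whenever $|I|=r$.
\medskip

For arbitrary data, the correction $r$ has to be replaced by
\[
    g(I)=\max_{v\in\R^p}\bigl|\{j\in A(v): \x_j\in\bS_I\}\bigr|.
\]
The result is the formula of \citet{DM2016}, written in our notation. We include it to show that the simplification does not depend on general position.
\medskip

\textbf{Proposition 2}. \textit{Let $1\le r\le p-1$, and let $\x_1,\dots,\x_n$ be any vectors of $\R^p$ whose span has dimension at least $r$. Then}
\[
    D_n(0)=\min_{I:\ |I|=\dim\bS_I=r}\Bigl\{D_n(\bS_I)-\frac{g(I)}n\Bigr\}.
\]

\textbf{Proof}. By \eqref{count}, the claim is that $h(\emptyset)$ is the maximum of $h(I)+g(I)$ over these sets $I$.
\medskip

($\ge$) Let $w$ attain $h(I)$ and let $v$ attain $g(I)$. For small $\varepsilon>0$, the set $A(w+\varepsilon v)$ contains the two disjoint sets $A(w)$ and $\{j\in A(v):\x_j\in\bS_I\}$. Hence $h(\emptyset)\ge h(I)+g(I)$.
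\medskip

($\le$) Let $v$ attain $h(\emptyset)$. Starting from $(I,u)=(\emptyset,v)$, we enlarge $I$ one index at a time, keeping $|I|=\dim\bS_I$, $u\in\bS_I^\bot$ and
\begin{equation}
\label{keep}
    A(v)\subseteq A(u)\cup\{j:\x_j\in\bS_I\}.
\end{equation}
Suppose that $|I|<r$. If $A(u)=\emptyset$, take any $i$ with $\x_i\notin\bS_I$ and put $w=0$. Otherwise, every $j\in A(u)$ has $\x_j\notin\bS_I$, so we may define $\y_j$ for these $j$, and then $i$ and $w$, as in the last part of the proof of Proposition 1. If $\y_j\ne\y_i$, then \eqref{key} gives $j\in A(w)$. If $\y_j=\y_i$, then $\x_j\in\bS_{I\cup\{i\}}$. In all cases the pair $(I\cup\{i\},w)$ again has the three required properties. Once $|I|=r$, \eqref{keep} gives $h(\emptyset)=|A(v)|\le h(I)+g(I)$. \hfill$\square$

\section{A combinatorial algorithm}
\label{Comb}

We now recover the complexity bound of \citet{Liu2014}. The procedure below is Algorithm 1 of that paper, with the bivariate step carried out by angular sorting as in \citet{RR1996}.

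\begin{algorithm} (for $2\le p<n$)
\begin{enumerate}
    \item[] \textbf{Input:} $\x_1,\dots,\x_n\in\R^p$, any $p$ of them linearly independent.

    \item[] \textbf{Step 1.} Set $N=n$ and $m=n-p+1$. For each $I$ with $|I|=p-2$:
    \begin{enumerate}
        \item project the $\x_j$, $j\notin I$, onto the plane $\bS_I^\bot$ and sort their polar angles $\theta_j$;
        \item for each $i\notin I$, find by binary search the number $a_i$ of angles in the open arc $(\theta_i,\theta_i+\pi)$ of the circle, and replace $N$ by $\min\{N,\,a_i,\,m-a_i\}$.
    \end{enumerate}

    \item[] \textbf{Step 2.} Return $N/n$.

    \item[] \textbf{Output:} $D_n(0)$.
\end{enumerate}
\end{algorithm}

To check the output, fix $I$ and $i\notin I$. In the plane $\bS_I^\bot$, the line spanned by the projection of $\x_i$ contains none of the other $m$ projections. It has $a_i$ of them on one side and $m-a_i$ on the other. Its two unit normals are the only unit vectors in $\bS_{I\cup\{i\}}^\bot$, so
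\[
    nD_n(\bS_{I\cup\{i\}})-(p-1)=\min\{a_i,\,m-a_i\}.
\]
Proposition 1 with $r=p-1$ now gives $N=nD_n(0)$.
\medskip

For fixed $p$, each of the $\binom{n}{p-2}$ sets $I$ costs $O(n\log n)$ operations on real numbers. The angles themselves need not be computed, since they can be compared through signs of coordinates and of $2\times2$ determinants. The total is $O(n^{p-1}\log n)$ operations and $O(n)$ memory.

\section{Concluding discussions}
\label{Conclude}

The subspace formula comes down to \eqref{step}, and both halves of \eqref{step} move a direction along a single vector $\y_i$. A small step forward gains the observation $\x_i$. A step back to the nearest hyperplane loses that observation and no other.
\medskip

The two formulas and the algorithm are known, and the weaker hypothesis of Proposition 1 can also be read off from the result of \citet{DM2016}. Counting in open hemispheres and lowering the dimension one observation at a time go back to \citet{JP1978}, and the perturbation in the ($\ge$) parts is standard. It is also folklore that a bounding hyperplane nearest to an interior point of a polyhedron carries a facet. The contribution of this paper is the use of that fact, in the explicit form \eqref{key}, in place of the geometric part of the earlier proofs.
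\medskip

\citet{Liu2014} also proposes an adaptive algorithm that visits only some of the sets $I$. Its exactness is supported there by experiments and is not stated as a theorem. We make no claim about it.

\end{document}
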